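# WHICH SIXTH ORDER JARRATT-TYPE SOLVERS ALWAYS FIND THE LEAST SOLUTION OF A POSITIVE SYSTEM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and George analysed the local convergence of a sixth order family of solvers with a free parameter $b_1$. We ask when this family, started at zero, finds the least solution of every subcritical polynomial system $x=\Phi(x)$ with nonnegative coefficients. It does so exactly when $-3/5\le b_1\le 0$. For every other admissible $b_1$ it converges to a wrong solution of some quadratic system, and of all nearby systems. More generally, we characterize the globally convergent members of a class of Jarratt-type methods with two arbitrary analytic weights, and show that global convergence forces monotone convergence. Sufficiency extends to Banach lattices under sign conditions on differences of the first derivative. For the original family on quadratic systems we find the exact worst-case contraction factor in a weighted maximum norm. It is below $0.213$ on the whole interval, against $1/4$ for two Newton steps.

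2020 *Mathematics Subject Classification*: 65H10, 65J15, 47H07.

*Key words and phrases*: Banach lattice, global convergence, monotone convergence, Jarratt-type method, positive polynomial system.

## 1. Introduction

Many problems on branching processes, Riccati equations and integral equations ask for the least nonnegative solution $x_*$ of

$$F(x)=0,\qquad F=I-\Phi, \tag{1.1}$$

where $\Phi$ is an increasing operator in a Banach lattice $\mathcal E$. There are usually other solutions, which have no meaning for the problem.

The model case is a *positive system*: $\mathcal E=\mathbb R^k$, and $\Phi$ is a polynomial map with nonnegative coefficients. We call it *subcritical* if it has a solution $x_*\ge0$ with $r(\Phi'(x_*))<1$, where $r$ is the spectral radius. Then $0\le x_*-\Phi^{n+1}(0)\le\Phi'(x_*)(x_*-\Phi^n(0))$. Hence $\Phi^n(0)\to x_*$, and $x_*$ is the least nonnegative solution. We call a method *globally convergent* if, started at $0$, it is well defined and converges to $x_*$ for every subcritical positive system.

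Our subject is the family

$$\begin{aligned}
y_n&=x_n-\tfrac23F'(x_n)^{-1}F(x_n),\\
z_n&=x_n-\big[\tfrac58I+\tfrac38(F'(y_n)^{-1}F'(x_n))^2\big]F'(x_n)^{-1}F(x_n),\\
x_{n+1}&=z_n-(b_2F'(x_n)+b_3F'(y_n))^{-1}(F'(x_n)+b_1F'(y_n))F'(x_n)^{-1}F(z_n),
\end{aligned}\tag{1.2}$$

where $b_1\ne-1$, $b_2=-(3b_1+1)/2$ and $b_3=(5b_1+3)/2$. It builds on Jarratt's method [9] and, to our knowledge, goes back to [3]. Argyros and George [2] proved its local convergence in Banach spaces and applied it to a Hammerstein equation with a positive kernel. (The second substep is printed in [2] with $F(y_n)$, but the proof there uses $F(x_n)$, as we do.) The local theory accepts every $b_1\neq-1$, and says nothing about which solution is found from a distant starting point.

To see that this matters, consider the subcritical system

$$\begin{gathered}
X_0=1,\qquad X_{i+1}=X_i^2\quad(0\le i\le4),\qquad D_1=X_0X_2,\qquad D_2=X_0D_1,\\
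P=D_2^2,\qquad Q=D_2P,\qquad T=\tfrac23QX_5+\tfrac13T^2 .
\end{gathered}\tag{1.3}$$

Its solutions are $x_*=(1,\dots,1,1)$ and $(1,\dots,1,2)$. For $b_1=-3/4$ and $x_0=0$, method (1.2) lands on the second one in two iterations. So we ask: *for which $b_1$ is (1.2) globally convergent?*

We answer this for the wider class

$$\begin{aligned}
d_n&=-F'(x_n)^{-1}F(x_n),\qquad y_n=x_n+\tfrac23d_n,\\
W_n&=\tfrac32\big(I-F'(x_n)^{-1}F'(y_n)\big),\\
z_n&=x_n+d_n+\tfrac12G(W_n)W_nd_n,\\
x_{n+1}&=z_n-H(W_n)F'(x_n)^{-1}F(z_n).
\end{aligned}\tag{1.4}$$

Here $G(t)=\sum g_kt^k$ and $H(t)=\sum h_kt^k$ are any real power series with positive radii of convergence and with $g_0=g_1=h_0=h_1=1$. This normalization gives order at least six (Remark 2.5(a)). Substituting $F'(y_n)=F'(x_n)(I-\frac23W_n)$ shows that (1.2) is the case

$$g_k=\frac{k+2}{2}\Big(\frac23\Big)^k,\qquad H(t)=1+\frac{t}{1-\sigma t},\qquad \sigma=\frac{5b_1+3}{3(b_1+1)} . \tag{1.5}$$

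The monotone convergence of Newton's method is classical [10, Chapter 13]. For positive systems it was established in [6, 7], and for quadratic vector equations in [11]. Esparza, Kiefer and Luttenberger [6] also showed that Newton's method halves an error bound given by a so-called cone vector. Monotone convergence of Chebyshev-type and Newton–Shamanskii methods was proved in [1, 8]. These results give sufficient conditions for particular methods. They leave open whether a method that is not monotone can still always reach $x_*$.

We show that within the class (1.4) it cannot, and we determine all weights that succeed. The main step turns an arbitrarily small defect of the weights into convergence to a wrong solution. Our test systems are in the spirit of the tree systems of Runge–Kutta theory [4], and chains of repeated squarings are familiar from [7].

Section 2 contains the convergence analysis, and Section 3 the examples.

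## 2. Global convergence analysis

We begin with the scalar quantities. Define

$$C(t)=G(t)+H(t)-(1-t)G(t)H(t)=\sum_{k\ge0}c_kt^k,$$

so that

$$c_k=g_k+\sum_{j=1}^kh_{k-j}(g_{j-1}-g_j). \tag{2.1}$$

The decisive condition is

$$0\le h_k\le1\quad\text{and}\quad0\le g_k\le c_k\le1\qquad\text{for all }k. \tag{2.2}$$

Write $\nu_n=x_n+d_n$ for the Newton point. The weights in (1.4) act on vectors as series. If $F(x_n)=0$ or $F(z_n)=0$, the iteration stops there and the sequence is continued as a constant.

Let $\Delta_u\Psi(x)=\Psi(x+u)-\Psi(x)$. We use the following *conditions* (A):

- (A₁) $\Phi$ is continuously differentiable on an open set containing the order interval $[x_0,x_*]$, where $x_0\le x_*=\Phi(x_*)$.
- (A₂) $x_0\le\Phi(x_0)$ and $\Phi^n(x_0)\to x_*$.
- (A₃) $\Delta_u^j\Phi'(x)\ge0$ for $j=0,1,2,3$, whenever $u\ge0$ and $x,\,x+ju\in[x_0,x_*]$.
- (A₄) $r(\Phi'(x))<1$ for all $x\in[x_0,x_*]$ other than $x_*$.

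Every subcritical positive system satisfies (A) with $x_0=0$. The conditions also allow $F'(x_*)$ to be singular.

**Theorem 2.1.** *Under (2.2) and conditions* (A), *method (1.4) is well defined,*

$$x_n\le y_n\le\nu_n\le z_n\le x_{n+1}\le x_*, \tag{2.3}$$

*and $x_n\to x_*$.*

*Proof.* We show by induction that $x_n\in[x_0,x_*]$, and that $d_n\ge0$ unless $x_n=x_*$. For $n=0$ this follows from (A₂) and the Neumann series.

Suppose $x=x_n\ne x_*$, and drop the index. Put $B=\Phi'(x)$, $J=I-B$ and $e=x_*-x$, so that $J^{-1}\ge0$. For $0\le u\le e$ define

$$R(u)=J^{-1}\big(\Phi(x+u)-\Phi(x)-Bu\big).$$

By (A₃), $R$ and $R'$ are nonnegative and increasing. Moreover $-J^{-1}F(x+u)=d+R(u)-u$. Taking $u=e$ gives $e=d+R(e)$, so $\nu\le x_*$.

Next we claim that

$$0\le JW\le\Phi'(\nu)-B,\qquad 0\le p:=\tfrac12Wd\le R(d). \tag{2.4}$$

Since $JW=\frac32(\Phi'(y)-B)$, the first part follows from the monotonicity and convexity of $\theta\mapsto\Phi'(x+\theta d)$.

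For the second part, take a positive functional $\ell$ and put $\varphi(\theta)=\ell(R'(\theta d)d)$. This function is continuous, has nonnegative third differences, and vanishes at $0$. For smooth $\varphi$, Radau's formula reads

$$\int_0^1\varphi=\tfrac14\varphi(0)+\tfrac34\varphi(\tfrac23)+\tfrac1{216}\varphi'''(\theta_0)\qquad\text{for some }\theta_0\in[0,1].$$

Apply it, rescaled, to mollifications of $\varphi$ on $[\epsilon,1-\epsilon]$, and let $\epsilon\to0$. We get $\ell(R(d))\ge\frac34\varphi(\frac23)=\ell(p)$, which proves (2.4).

If $\nu=x_*$, then $R(d)=0$. Hence $Wd=0$, $z=x_*$, and the iteration stops.

Otherwise $r(B+JW)\le r(\Phi'(\nu))<1$, and $I-W$ has the positive inverse $K=I+(I-B-JW)^{-1}JW$. From $K=\sum_{k\le N}W^k+W^{N+1}K$ we get $(N+1)W^N\le K^2$ for all $N$. Therefore $r(W)<1$ and $K=\sum W^k$. In particular, the series $G(W)$, $H(W)$ and $C(W)$ converge.

For $0\le u\le u_*:=x_*-\nu$ put $S(u)=R(d+u)-p-Wu$. By (2.4), $S$ is nonnegative and increasing. We have

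$$-J^{-1}F(\nu+u)=p+S(u)-(I-W)u, \tag{2.5}$$

and in particular $u_*=K(p+S(u_*))$.

Write $z=\nu+\zeta$ and $x_{n+1}=\nu+\xi$. Then $\zeta=G(W)p$, so $0\le\zeta\le Kp\le u_*$ by (2.2). Next, (2.5) gives

$$\xi=C(W)p+H(W)S(\zeta). \tag{2.6}$$

Using (2.2) again, we obtain

$$\zeta\le\xi\le K(p+S(\zeta))\le K(p+S(u_*))=u_*,$$

which is (2.3).

Since $\zeta\le\xi$, the vector $w=K(p+S(\xi))-\xi$ is nonnegative. By (2.5), $-F(x_{n+1})=J(I-W)w$. If $x_{n+1}\ne x_*$, it follows that

$$d_{n+1}=w+F'(x_{n+1})^{-1}\big(\Phi'(x_{n+1})-B-JW\big)w\ge0,$$

by (2.4) and $x_{n+1}\ge\nu$. This completes the induction.

Finally, $x_{n+1}\ge\nu_n=\Phi(x_n)+\Phi'(x_n)d_n\ge\Phi(x_n)$. Thus $\Phi^n(x_0)\le x_n\le x_*$, and (A₂) gives $x_n\to x_*$. ∎

We now prove the converse.

**Theorem 2.2.** *For method (1.4) the following are equivalent:*

1. *condition (2.2) holds;*
2. *for every subcritical positive system, the iterates from $0$ are well defined and increase to $x_*$;*
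3. *the method is globally convergent.*

*If (2.2) fails, there is a subcritical positive system on which the iterates from $0$ reach a positive solution $\hat x\neq x_*$ in finitely many steps. Convergence to a solution other than the least one persists under small perturbations of the starting point and of the coefficients, with the degree kept bounded.*

*Proof.* Theorem 2.1 gives (1)⇒(2), and (2)⇒(3) is trivial. Assume that (2.2) fails. We construct the system in six steps.

*Step 1: circuits.* A *circuit* is a system in which each unknown is equated to a product of earlier unknowns, called its *factors*. The empty product is $1$, and the only solution is $(1,\dots,1)$. The *ancestors* of an unknown are its factors, their factors, and so on.

For a circuit, $\Phi'$ and $W_n$ are strictly lower triangular, so the iteration from $0$ is well defined. The values $V(x_n),V(y_n),\dots$ of an unknown $V$ depend only on the equations of $V$ and its ancestors. Hence we may add unknowns as we go along.

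Within one iteration put $s=-F'(x)^{-1}F(z)$, so that the next iterate is $z+H(W)s$. We shall read the following identities row by row:

$$\begin{gathered}
\nu=\Phi(x)+\Phi'(x)d,\qquad s=-F(z)+\Phi'(x)s,\\
W=\tfrac32(\Phi'(y)-\Phi'(x))+\Phi'(x)W.
\end{gathered}\tag{2.7}$$

Call $V$ *settled* at a point if $V$ and all its ancestors equal $1$ there. Call $V$ *affine at time $n$* if each of the products defining $V$ and its ancestors has at most one factor, counted with multiplicity, that is unsettled at $x_n$. We need two facts.

(a) *If all factors of $V$ are settled at $z_n$, then $V$ is settled at $x_{n+1}$.* Indeed, all the vectors $W^ks$ vanish on the ancestors of $V$. By (2.7), $s_V=1-V(z_n)$, and $(W^ks)_V=0$ for $k\ge1$.

(b) *If $V$ is affine at time $n$, then it is settled at $\nu_n$, $z_n$ and $x_{n+1}$.* Indeed, restrict the system to $V$ and its ancestors. The vector $d$ vanishes on the settled unknowns, so $\Phi(x_n+\theta d)$ is affine in $\theta$. Hence $F(\nu_n)=0$ and $Wd=0$ on this subsystem.

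*Step 2: copying a Newton value.* Take the chain $X_0=1$, $X_{i+1}=X_i^2$, with coordinate vectors $\mathbf e_i$. We claim that $X_i(x_j)=1$ for $i<3j$ and $X_i(x_j)=0$ for $i\ge3j$. If this holds for some $j$, then on the chain

$$d=\mathbf e_{3j},\quad Wd=2\mathbf e_{3j+1},\quad W^2d=0,\quad s=\mathbf e_{3j+2},\quad Ws=0, \tag{2.8}$$

and the claim follows for $j+1$.

Fix $n$ and put $\Gamma=X_{3n+2}$. Let $P\ne\Gamma$ be any unknown of the circuit, and add an equation

$$T=\kappa P\Gamma+\beta T^2,\qquad\kappa,\beta\ge0.$$

We claim that

$$T(x_j)=T(y_j)=T(z_j)=0\quad(j\le n),\qquad T(x_{n+1})=\kappa P(\nu_n). \tag{2.9}$$

Let $j\le n$ and $T(x_j)=0$. By (2.8), $\Gamma$ vanishes at $x_j,y_j,z_j$. Thus row $T$ of $\Phi'(x_j)$ has only the entry $\kappa P(x_j)$, in column $\Gamma$. Therefore $d_T=0$ and $T(y_j)=0$. In particular, both Jacobians of $\Phi$ remain strictly triangular. By (2.7), for every vector $u$,

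$$(Wu)_T=\kappa d_Pu_\Gamma+\kappa P(x_j)(Wu)_\Gamma .$$

Since $(W^kd)_\Gamma=0$ for all $k$, we get $T(z_j)=0$. Then

$$s_T=\kappa P(x_j)s_\Gamma,\qquad (Ws)_T=\kappa d_Ps_\Gamma,\qquad (W^ks)_T=0\quad(k\ge2).$$

As $h_0=h_1=1$, this gives $T(x_{j+1})=\kappa P(\nu_j)s_\Gamma$. Finally, $s_\Gamma=0$ for $j<n$ and $s_\Gamma=1$ for $j=n$, which proves (2.9).

*Step 3: a value outside $[0,1]$.* Put $A_0=X_1$ and $D_0=X_2$. For suitable $k\ge1$ and $m\ge2$, add

$$A_i=X_0A_{i-1},\quad D_i=X_0D_{i-1}\quad(1\le i\le k),\qquad Y=X_1A_k,\qquad Z=A_k^m .$$

In the first iteration $\Phi'(x_0)=0$ and $d=\mathbf e_0$. The matrix $W$ maps $\mathbf e_0$ to $2\mathbf e_1$, shifts each of the chains $(A_i)$ and $(D_i)$ one place forward, and has no other nonzero entries. Hence $A_i(z_0)=g_i$, while $D_i,Y,Z$ vanish at $z_0$.

The components of $s$ at $A_i$ ($i\ge1$), $D_0$, $Y$, $Z$ are $g_{i-1}-g_i$, $1$, $g_k$, $g_k^m$ respectively, and the others are zero. By (2.1),

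$$A_k(x_1)=c_k,\qquad D_k(x_1)=h_k,\qquad Y(x_1)=g_k,\qquad Z(x_1)=g_k^m .$$

The unknowns $A_k,D_k,Y$ are affine at time $1$, because $X_0,X_1,X_2$ are settled at $x_1$. So if one of $c_k,h_k,g_k$ lies outside $[0,1]$, we have found

$$\text{an unknown }V\text{, affine at some time }n,\text{ with }V(x_n)\notin[0,1]. \tag{2.10}$$

In the remaining case, $0\le c_k<g_k\le1$ for some $k$. Put

$$f_m(t)=t^m+mt^{m-1}(1-t).$$

By (b) and (2.7), $Z(\nu_1)=f_m(c_k)$. For large $m$ this is smaller than $g_k^m=Z(x_1)$. Fix such an $m$ and add $P=Z^N$. Then

$$P(\nu_1)=Z(x_1)^{N-1}\big[Z(x_1)+N(Z(\nu_1)-Z(x_1))\big]<0$$

for large $N$. Add $V=PX_5$. By (2.9), $V(x_2)<0$. By (b) and (a), $Z$ is settled at $x_2$, and so is $X_5$ by Step 2. Hence $V$ is affine at time $2$, and (2.10) holds again.

*Step 4: amplification.* Let $V$ be affine at time $n$, with $V(x_n)=t$. Add new unknowns $P=V^m$ and $V'=PX_{3n+2}$. By (b), (2.7) and (2.9), we have $V'(x_{n+1})=f_m(t)$. Moreover, $V'$ is affine at time $n+1$, since $V$ and $X_{3n+2}$ are settled at $x_{n+1}$.

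If $t>1$, then $f_m(t)<0$ for large $m$, and $m=2$ suffices when $t>2$. If $t<0$, we take $m=2$ repeatedly and use $1-f_2(t)=(1-t)^2$.

After finitely many such additions, at least one, we obtain a time $n$ and an unknown $V$ that is affine at time $n$, with

$$V(x_n)=t\le-1,\qquad V(x_j)=V(y_j)=V(z_j)=0\quad(j<n).$$

*Step 5: the wrong solution.* Add new unknowns $P=V^2$ and $Q=VP$. For $j<n$, row $P$ of $\Phi'$ vanishes at $x_j$ and $y_j$, and component $P$ of $\Phi$ vanishes at $x_j$ and $z_j$. Hence $P(x_n)=0$. By (2.7),

$$P(\nu_n)=2t-t^2,\qquad Q(\nu_n)=t^2(2-t)=:L\ge3 .$$

In iteration $n$, the vector $Wd$ vanishes on $V$ and its ancestors. Therefore $(Wd)_P=2(1-t)^2$, and $(W^kd)_P=0$ for $k\ge2$. This gives $P(z_n)=2t-t^2+(1-t)^2=1$. By (b) and (a), $Q$ is settled at $x_{n+1}$.

Now add the last equation

$$T=\frac{L-1}{L}\,QX_{3n+2}+\frac1L\,T^2,$$

and discard all unknowns on which $T$ does not depend. The resulting positive system has the two solutions $x_*=(1,\dots,1,1)$ and $\hat x=(1,\dots,1,L-1)$. It is subcritical, because $r(\Phi'(x_*))=2/L<1$. By (2.9), $x_{n+1}=\hat x$. Thus (3) fails.

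*Step 6: perturbations.* The matrix $F'(\hat x)$ is triangular with diagonal $(1,\dots,1,2/L-1)$, so it is invertible. Hence both solutions persist under small perturbations.

The matrix $W$ is nilpotent at each of $x_0,\dots,x_{n+1}$. Near these points the iteration map therefore depends smoothly on the point and on the coefficients. Its derivative at $\hat x$ is zero. So for all nearby systems it is a contraction of a fixed small ball about $\hat x$, and its fixed point is the perturbed solution. By continuity, the perturbed $x_{n+1}$ lies in this ball. ∎

**Corollary 2.3.** *Method (1.2) is globally convergent if and only if $-3/5\le b_1\le0$. For these $b_1$, the conclusions of Theorem 2.1 hold under conditions* (A). *For every other $b_1\neq-1$, the system in Theorem 2.2 can be taken quadratic.*

*Proof.* The sequence $g_k$ in (1.5) is positive and nonincreasing. By (2.1), condition (2.2) then reduces to $0\le h_k\le1$. Since $h_k=\sigma^{k-1}$ for $k\ge2$, this means $0\le\sigma\le1$, that is, $-3/5\le b_1\le0$.

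In this case the inverses in (1.2) exist. Indeed, $F'(y_n)$ is invertible by (A₄), and

$$b_2F'(x_n)+b_3F'(y_n)=(1+b_1)F'(x_n)(I-\sigma W_n),$$

where $r(W_n)<1$ unless the iteration stops at $z_n$.

If $\sigma<0$, take $V=D_2$ in (2.10). If $\sigma>1$, take $V=D_k$ with $\sigma^{k-1}>2$. In both cases Step 4 needs only $m=2$. ∎

Next we determine the speed of convergence. Following [6], call a vector $v$ with positive components a *cone vector* if $\Phi'(x_*)v\le v$. Put $\|x\|_v=\max_i|x_i|/v_i$. Cone vectors exist for every subcritical system, and also when $\Phi'(x_*)$ is irreducible with spectral radius $1$.

**Theorem 2.4.** *Let $-3/5\le b_1\le0$. Let $\Phi$ be a quadratic positive system satisfying* (A) *with $x_0\ge0$, and let $v$ be a cone vector. Then method (1.2) satisfies*

$$\|x_{n+1}-x_*\|_v\le\rho\,\|x_n-x_*\|_v,\qquad \rho=\frac{17}{64}-\Big(\frac{17}{64}\Big)^2\,\frac{2b_1+3}{b_1+3}, \tag{2.11}$$

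*for all $n\geq 0$. The factor $\rho$ cannot be decreased, and $0.195<\rho<0.213$.*

*Proof.* Keep the notation of the proof of Theorem 2.1, and write $u=u_*$. We may assume $\nu\ne x_*$. After a diagonal scaling, $v=(1,\dots,1)$ and $\max_ie_i=1$. Bounds on vectors by numbers are meant componentwise.

Now $R(w)=M(w,w)$, where $M$ is a symmetric bilinear map with coefficients $m_{ijl}\ge0$. Also $W=2M(d,\cdot)$ and $p=M(d,d)$. The cone condition gives $R'(e)v\le J^{-1}(v-Bv)=v$. Thus

$$\sum_{j,l}m_{ijl}(e_j+e_l)\le1,\qquad u=e-d=M(e,e)\le\tfrac12 . \tag{2.12}$$

*The second substep.* We prove that $\varepsilon:=x_*-z\le a:=17/64$.

Consider pairs $(\delta,\pi)$ with $\delta\ge0$, $0\le\pi\le\frac12$ and $\alpha:=\delta+\pi\le1$. Put $\phi=(5\pi-\frac32)_+$. For any two such pairs, any $\omega\in[\frac23,\frac{14}{15}]$ and any $\Lambda\ge6-2\omega$, we claim that

$$(8-4\omega)\delta\delta'+\omega(\delta\phi'+\delta'\phi)\ge\Lambda\alpha\alpha'-(\tfrac\Lambda2-1)(\alpha+\alpha'). \tag{2.13}$$

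The right side is nonincreasing in $\Lambda$, so take $\Lambda=6-2\omega$. Cut the polygon of pairs along $\pi=\frac3{10}$. On each piece, both sides are affine in each pair separately. It therefore suffices to check the vertices, at which $(\alpha,\delta,\phi)$ is one of

$$\begin{gathered}
(0,0,0),\quad(\tfrac3{10},0,0),\quad(1,1,0),\\
\mathrm I=(1,\tfrac7{10},0),\quad \mathrm{II}=(\tfrac12,0,1),\quad \mathrm{III}=(1,\tfrac12,1).
\end{gathered}$$

For the first two, the right side is at most $0$, since $\alpha\alpha'\le\frac3{13}(\alpha+\alpha')$ and $7\omega\le8$. The third reduces to I, since the left side increases with $\delta$. For the remaining vertices, the left side minus the right side is:

| I, I | I, II | I, III | II, II | II, III | III, III |
|---|---|---|---|---|---|
| $(48-49\omega)/25$ | $\omega/5$ | $(8-7\omega)/10$ | $(1-\omega)/2$ | $0$ | $0$ |

All entries are nonnegative, which proves (2.13).

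For $k\ge0$ define

$$\zeta^{(k)}=\sum_{j\ge0}g_{j+k}W^jp,\qquad\theta_k=\tfrac3{64}(\tfrac23)^k(2k+5),\qquad\omega_k=\theta_{k+1}/\theta_k .$$

Then $\omega_k\in[\frac23,\frac{14}{15}]$, $g_k=(8-4\omega_k)\theta_k$ and $\zeta^{(k)}=g_kp+W\zeta^{(k+1)}$. Put

$$\eta_k=\max_i\big(\theta_k(5u_i-\tfrac32)_+-\zeta^{(k)}_i\big)_+,$$

so that $0\le\eta_k\le\theta_k$. Apply (2.13) to the pairs $(d_j,u_j)$ and $(d_l,u_l)$, multiply by $\theta_km_{ijl}$, and sum over $j,l$. By (2.12), for $\Lambda\ge6-2\omega_k$,

$$\zeta^{(k)}_i\ge\theta_k\big(\Lambda u_i-\tfrac\Lambda2+1\big)-\eta_{k+1}. \tag{2.14}$$

Taking $\Lambda=5$ and using $\zeta^{(k)}\ge0$, we get $\eta_k\le\eta_{k+1}$. Since $\theta_k\to0$, all $\eta_k$ vanish. Now take $k=0$ and $\Lambda=64/15$ in (2.14). As $\theta_0=15/64$ and $\omega_0=14/15$, we obtain $\zeta\ge u-a$, that is, $\varepsilon\le a$.

*The third substep.* Let $q(\ell)=\ell^2/4$ for $0\le\ell\le2a$, and $q(\ell)=a\ell-a^2$ for $\ell\ge2a$. This function is convex, and $q(\ell)\le\ell^2/4$. If $0\le\epsilon\le\min(\pi,a)$ and $0\le\epsilon'\le\min(\pi',a)$, then

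$$\pi\epsilon'+\pi'\epsilon-\epsilon\epsilon'\le\pi\pi'-(\pi-a)_+(\pi'-a)_+\le q(\pi+\pi'). \tag{2.15}$$

The vector $s=-J^{-1}F(z)$ is nonnegative by (2.5), because $g_k$ is nonincreasing. Put

$$f=\varepsilon-s=M(2e-\varepsilon,\varepsilon),\qquad\varepsilon^+=x_*-x_{n+1}=f-W(I-\sigma W)^{-1}s .$$

Then $0\le\varepsilon^+\le f\le\varepsilon\le u$. By (2.15), (2.12) and the convexity of $q$, we have $f\le f_0:=q(2)/2=a-a^2/2$. Multiplying the formula for $\varepsilon^+$ by $I-\sigma W$ gives

$$\varepsilon^+=Ww+M(2u-\varepsilon,\varepsilon),\qquad w:=\sigma\varepsilon^++(1-\sigma)f. \tag{2.16}$$

Put $\gamma=q(1)=a(1-a)$, $\tau=\max(\gamma,\max_iw_i)$ and $\mu=(\tau+\gamma)/2$. Then

$$0\le\lambda:=\tau-\mu=\mu-\gamma\le a^2/4\le\gamma^2/2 .$$

We claim that for all $j,l$, with $\ell=u_j+u_l$,

$$d_j(w_l-\mu)+d_l(w_j-\mu)+q(\ell)-\mu\ell\le0. \tag{2.17}$$

Suppose that exactly $N$ of the numbers $w_j,w_l$ exceed $\mu$. Since $w\le u$, we have $N\mu\le\ell\le1$. Since $d\le1-u$, the first two terms of (2.17) add up to at most $0$, $\lambda$ or $\lambda(2-\ell)$, for $N=0,1,2$ respectively.

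Each resulting bound is convex in $\ell$ and nonpositive at $\ell=1$. At $\ell=N\mu$ it is at most $0$, $\lambda-\frac34\mu^2$ or $2\lambda-\mu^2$ respectively, and none of these is positive. This proves (2.17).

Now (2.15)–(2.17) and (2.12) give $\varepsilon^+\le\mu$. Hence $2\mu-\gamma=\tau\le\sigma\mu+(1-\sigma)f_0$, and so

$$\varepsilon^+\le\mu\le\frac{\gamma+(1-\sigma)f_0}{2-\sigma}=a-a^2\,\frac{3-\sigma}{2(2-\sigma)}=\rho .$$

Example 3.3 shows that equality is possible. The factor $\rho$ decreases from $3485/16384$ at $b_1=-3/5$ to $799/4096$ at $b_1=0$. ∎

**Remark 2.5.** (a) Identities (2.5) and (2.6) need no sign conditions. Near a solution with invertible derivative, and for $\Phi\in C^4$, Radau's formula gives $S(0)=O(\|d\|^4)$. Also $S'(u)=O(\|d\|^2)$ for $u=O(\|d\|^2)$. The operators $K-G(W)$ and $K-H(W)$ are $O(\|d\|^2)$, and $K-C(W)=O(\|d\|^4)$. Hence $u_*-\zeta=O(\|d\|^4)$ and $u_*-\xi=O(\|d\|^6)$. This is the order six mentioned in Section 1.

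(b) Condition (2.2) is easy to test. The Newton–Jarratt composition of [5], with $G=H=1/(1-t)$, is globally convergent. So is the method with $G=H=1+t$. On the other hand, taking for $H$ the square of Jarratt's weight $1+\frac{t}{2(1-t)}$ gives $h_2=5/4$, and global convergence fails.

(c) The classical proofs propagate the inequality $F(x_n)\le0$. That is too strong for a characterization. The weights $G=1/(1-t)$ and $H=1+t+t^3$ satisfy (2.2), but in Step 3 they give $D_2(x_1)=0$ and $D_3(x_1)=1$. Thus $F(x_1)$ has a positive component. The property that does propagate is $d_n\ge0$.

(d) The inequality $u\le\frac12$ in (2.12) is the bound of [6] for Newton's method. One iteration of (1.2) and two Newton steps both use two values of $F$ and two of $F'$. Their sharp factors are $\rho$ and $1/4$. For $b_1=-3/5$ and $b_1=-1/3$ the numbers of factorizations agree too, although (1.2) needs more back substitutions. Theorem 2.4 is proved only for quadratic systems, but a positive system can be made quadratic by adding unknowns [6].

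## 3. Numerical examples

All values below are obtained in exact arithmetic.

**Example 3.1.** We return to system (1.3) with $b_1=-3/4$, so that $\sigma=-1$. Steps 2 and 3 of the proof of Theorem 2.2 give, in the order of the unknowns in (1.3),

$$x_1=(1,1,1,0,0,0,1,-1,0,0,0).$$

Step 5 applies with $n=1$, $V=D_2$, $t=-1$ and $L=3$. It gives $x_2=(1,\dots,1,2)$. For every $b_1\in[-3/5,0]$ the iterates increase to $(1,\dots,1)$ instead.

**Example 3.2.** Let $\mathcal E=C[0,1]$, $x_0=0$ and

$$\Phi(x)(s)=1+\lambda\int_0^1\min(s,t)\,(1-\max(s,t))\,x(t)^3\,dt .$$

The case $\lambda=1/5$ is the equation discretized in [2, Example 3.4]. We check (A) for every $\lambda>0$ for which a nonnegative solution exists.

Conditions (A₁) and (A₃) are clear. Since $\Phi$ is compact and increasing, (A₂) holds with $x_*\ge1$ the least nonnegative solution.

Let $\psi\ge0$ be the principal eigenfunction of $\Phi'(x_*)$, with $\|\psi\|=1$ and eigenvalue $r_*$. Then

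$$\Phi(x_*-\epsilon\psi)\le x_*-\epsilon(1-\epsilon)r_*\psi .$$

If $r_*>1$, then for small $\epsilon>0$ all the iterates $\Phi^n(0)$ stay below $x_*-\epsilon\psi$, which is impossible. So $r_*\le1$. The Rayleigh quotient shows that $r(\Phi'(x))$ is strictly increasing in $x\ge0$, and (A₄) follows.

Thus for $-3/5\le b_1\le0$, method (1.2) increases from $0$ to $x_*$, even at a turning point in $\lambda$.

**Example 3.3.** Let $\Phi(t)=(1+t^2)/2$ on $\mathbb R$, with $x_0=0$ and $x_*=v=1$. In every iteration $d=e/2$ and $W=1/2$. Hence $x_*-z=\frac{17}{64}e$, and $x_*-x_{n+1}=\rho e$. So equality holds in (2.11) for every $n$. Newton's method has the exact factor $1/2$ on the same equation.

**Example 3.4.** The third differences cannot be dropped from (A₃), whatever the weights. Put $L=(25/24)^{18}>2$, and consider

$$X=1,\qquad Y=X_+^{5/2},\qquad T=\frac{L-1}{L}\,Y^{36}+\frac1L\,T^2 .$$

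With $x_0=0$ and $x_*=(1,1,1)$, all of (A) holds except the case $j=3$ of (A₃). Every method (1.4) gives $z_0=(1,\sqrt{25/24},0)$ and $x_1=(1,1,L-1)$, which is the larger solution.

## References

[1] I. K. Argyros, *On the monotone convergence of an Euler–Chebysheff-type method in partially ordered topological spaces*, Rev. Anal. Numér. Théor. Approx. 27 (1998), 23–31.

[2] I. K. Argyros and S. George, *Highly efficient solvers for nonlinear equations in Banach space*, Appl. Math. (Warsaw), published online 2020, DOI: 10.4064/am2392-1-2020.

[3] R. Behl, Í. Sarría, R. González and Á. A. Magreñán, *Highly efficient family of iterative methods for solving nonlinear models*, J. Comput. Appl. Math. 346 (2019), 110–132.

[4] J. C. Butcher, *Numerical Methods for Ordinary Differential Equations*, 2nd ed., Wiley, Chichester, 2008.

[5] A. Cordero, J. L. Hueso, E. Martínez and J. R. Torregrosa, *A modified Newton–Jarratt's composition*, Numer. Algorithms 55 (2010), 87–99.

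[6] J. Esparza, S. Kiefer and M. Luttenberger, *Computing the least fixed point of positive polynomial systems*, SIAM J. Comput. 39 (2010), 2282–2335.

[7] K. Etessami and M. Yannakakis, *Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations*, J. ACM 56 (2009), art. 1.

[8] C.-H. Guo, *Monotone convergence of Newton-like methods for M-matrix algebraic Riccati equations*, Numer. Algorithms 64 (2013), 295–309.

[9] P. Jarratt, *Some fourth order multipoint iterative methods for solving equations*, Math. Comp. 20 (1966), 434–437.

[10] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[11] F. Poloni, *Quadratic vector equations*, Linear Algebra Appl. 438 (2013), 1627–1644.
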